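\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\eq}{eq}

\begin{document}

\title{Triangle Finding and Counting in CONGEST Networks\\ in $O(n^{1/4+\eps})$ Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Listing the triangles of an $n$-node network takes $\tilde\Theta(n^{1/3})$ rounds in the CONGEST model, and the fastest published classical algorithms for finding one triangle work by listing all of them. We show that finding is polynomially easier. For every constant $\eps>0$ we give a classical randomized algorithm that runs in $O(n^{1/4+\eps})$ rounds and, with probability at least $1-1/n$, finds a triangle if there is one. With the same round complexity and success probability, the endpoints of every edge can learn the exact number of triangles that contain it. The algorithm computes on a polynomial encoding of the edges. Its main ingredient is a quadratic map in characteristic two that has many eigenspaces of nearly half the dimension. This map lets a node that receives $3s$ encoded entries process $s^2$ candidate triangles, whereas $3s$ unencoded entries allow only $s^{3/2}$.
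\end{abstract}

%==============================================
\section{Introduction}
%==============================================
\paragraph{Background.}
In the CONGEST model the nodes of a network solve a problem about its topology by exchanging $O(\log n)$ bits per edge in each round. Some problems are slow in this model because information has to travel far, and others because a lot of information has to cross a few edges. Problems about triangles isolate the second cause. With unbounded messages, one round would show every node all the triangles that it belongs to. The complexity of these problems therefore measures how well limited bandwidth can be used. We refer to~\cite{CH21} for a survey.

\paragraph{Triangle finding.}
Izumi and Le Gall~\cite{IL17} gave the first sublinear algorithms, with $O(n^{2/3}(\log n)^{2/3})$ rounds for finding a triangle and $O(n^{3/4}\log n)$ rounds for listing all triangles. Expander decompositions then brought both problems down to $\tilde O(n^{1/2})$ rounds, in work of Chang, Pettie and Zhang~\cite{CPZ19}, and to $\tilde O(n^{1/3})$ rounds, in work of Chang and Saranurak~\cite{CS19}. The exponent $1/3$ was later attained deterministically~\cite{CLV22}. It is optimal for listing, which needs $\Omega(n^{1/3}/\log n)$ rounds~\cite{IL17} (see also~\cite{PRS18}).

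Much less is known about finding. Assadi and Sundaresan~\cite{AS25} proved a lower bound of $\Omega(\log\log n)$ rounds, and Danieli and Waizer~\cite{DW26} recently raised it to $\Omega(\log n/\log\log n)$. The latter paper records $\tilde O(n^{1/3})$ as the best upper bound, and states that it is open whether detecting a triangle is easier than listing. Finding is known to be easier in two stronger models. One is the CONGEST clique, where all pairs of nodes can communicate and fast matrix multiplication applies~\cite{CKKLPS15}. The other is the quantum CONGEST model~\cite{ILM20,CFLLO22}. Table~\ref{table} collects these results.

The obstacle to using matrix multiplication in an ordinary network is sparsity. A network of average degree $d$ carries $O(nd)$ messages per round. When $d$ lies between $n^{1/3}$ and $n^{2/3}$, exchanging adjacency lists takes at least $n^{1/3}$ rounds, and so does moving a single dense $n\times n$ matrix, up to logarithmic factors.

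\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.2}
\small
\begin{tabular}{llll}
\hline
Reference & Rounds & Problem & Model\\
\hline
Izumi and Le Gall~\cite{IL17} & $O(n^{2/3}(\log n)^{2/3})$ & Finding & CONGEST\\
Izumi and Le Gall~\cite{IL17} & $O(n^{3/4}\log n)$ & Listing & CONGEST\\
Chang et al.~\cite{CPZ19} & $\tilde O(n^{1/2})$ & Listing & CONGEST\\
Chang and Saranurak~\cite{CS19} & $\tilde O(n^{1/3})$ & Listing & CONGEST\\
Izumi et al.~\cite{ILM20} & $\tilde O(n^{1/4})$ & Finding & quantum CONGEST\\
Censor-Hillel et al.~\cite{CFLLO22} & $\tilde O(n^{1/5})$ & Finding & quantum CONGEST\\
This paper (Theorem~\ref{th:find}) & $O(n^{1/4+\eps})$ & Finding & CONGEST\\
This paper (Theorem~\ref{th:count}) & $O(n^{1/4+\eps})$ & Local counting & CONGEST\\
\hline
Izumi and Le Gall~\cite{IL17} & $\Omega(n^{1/3}/\log n)$ & Listing & CONGEST\\
Danieli and Waizer~\cite{DW26} & $\Omega(\log n/\log\log n)$ & Finding & CONGEST\\
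\hline
\end{tabular}
\caption{Upper and lower bounds for $n$-node networks. Here $\eps>0$ is an arbitrary constant.}
\label{table}
\end{table}

\paragraph{Technical contribution.}
For every constant $\eps>0$ we give a classical randomized algorithm for triangle finding that takes $O(n^{1/4+\eps})$ rounds on every network. The same bound holds for \emph{local counting}, in which the endpoints of each edge must learn how many triangles contain that edge. By the lower bound of~\cite{IL17}, both problems are thus polynomially easier than listing in the CONGEST model. The hidden constant depends on $\eps$ and is very large.

The exponent $1/3$ comes from the fact that $s$ edges span $O(s^{3/2})$ triangles. This limits any algorithm in which a node tests a triple by looking at its three edges. In the main step of our algorithm the nodes look instead at values and derivatives of polynomials that interpolate the input. The test for a triple is replaced by a constant number of computations at other points of a line, and its outcome is recovered from them by interpolation. We are free to choose the direction of each line. We choose the directions by a quadratic map, in such a way that the displaced computations fall into groups of $s^2$ that together read only $3s$ points. The resulting protocol (Proposition~\ref{prop:sum}) sums any polynomial of constant degree over the triangles of a complete tripartite graph with labelled edges. It does not use fast matrix multiplication, and it copes with sparsity because the label of an edge can be a list of edges of a sparse graph.

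\paragraph{Other related works.}
Our reduction to networks of high conductance follows~\cite{CPZ19,CS19,CS20}, and relies on expander routing, which originates in~\cite{GKS17}. Distributing the work according to a partition of the nodes goes back to Dolev, Lenzen and Peled~\cite{DLP12}. Eden et al.~\cite{EFFKO22} simulated general computations on expanders to show that a polynomial lower bound for triangle detection would imply new circuit lower bounds.

Several ideas come from coding theory and cryptography. Recovering the value of a polynomial from other points of a line is due to Beaver and Feigenbaum~\cite{BF90}, and applying a polynomial to encoded data is the basis of Lagrange coded computing~\cite{LCC19}. We use derivatives to make up for short lines, as do Woodruff and Yekhanin~\cite{WY07} and the multiplicity codes of Kopparty, Saraf and Yekhanin~\cite{KSY14}. Quadratic maps are a standard way to make lines overlap in constructions of Kakeya sets (see~\cite{SS08}). The almost invariant space of monomials in Lemma~\ref{lem:eigen} is borrowed from the interference alignment of Cadambe and Jafar~\cite{CJ08}.

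In the centralized setting, algebraic cancellation has recently given faster algorithms for sparse and weighted triangle problems~\cite{AV26,BG26}. These results motivated the present work, but our proofs do not use them.

%==============================================
\section{Preliminaries}
%==============================================
\paragraph{Graph-theoretic notations.}
Graphs are simple and undirected. The network is $G=(V,E)$, with $n=|V|\ge 3$. For a graph $H$, let $\Nb_H(x)$ be the set of neighbors of $x$ and let $\deg_H(x)=|\Nb_H(x)|$. For a set $S$ of nodes, $\vol_H(S)$ is the sum of their degrees and $\partial_H S$ is the set of edges with exactly one endpoint in $S$. The \emph{conductance} of a graph $H$ without isolated nodes is the minimum of
\[
|\partial_H S|\,/\min\{\vol_H(S),\vol_H(V(H)\setminus S)\}
\]
over nonempty proper subsets $S$ of $V(H)$. A graph with at most $n$ nodes and conductance $\phi$ has diameter $O(\phi^{-1}\log n)$.

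\paragraph{Communication model.}
Computation proceeds in synchronous rounds. In each round a node may send a separate message of $O(\log n)$ bits to each neighbor. Nodes have distinct identifiers of $O(\log n)$ bits and private random bits, and local computation is free. At the start a node knows only $n$, its identifier and its incident edges. A \emph{word} is a string of $O(\log n)$ bits. An event holds \emph{with high probability} if its probability is at least $1-n^{-c}$, where the constant $c$ can be made as large as we wish by adjusting hidden constants.

\paragraph{Triangle finding and counting in the CONGEST model.}
An algorithm for \emph{triangle finding} may only output triples that are triangles of $G$. It succeeds if $G$ has no triangle or some node outputs one. An algorithm for \emph{local triangle counting} succeeds if, for every edge $e$, both endpoints of $e$ output the number of triangles of $G$ that contain $e$. Each node then also knows the number of triangles it belongs to.

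\paragraph{Expander decomposition and routing.}
We use two deterministic results of Chang and Saranurak~\cite{CS20}. We state them with their subpolynomial factors written as $n^{o(1)}$.

\begin{fact}[Decomposition]\label{fact:dec}
There are a function $\phi=\phi(n)=n^{-o(1)}$ and an $n^{o(1)}$-round algorithm that partitions the edge set of any network with at most $n$ nodes into sets $E_0,E_1,\dots,E_t$ with the following properties. The set $E_0$ contains at most one sixth of the edges. The graphs formed by $E_1,\dots,E_t$ are vertex-disjoint, and each has conductance at least $\phi$.
\end{fact}

\begin{fact}[Routing]\label{fact:route}
Let $H$ be a network with at most $n$ nodes and conductance $n^{-o(1)}$, and let $L\ge 1$. Suppose that every node $x$ is the source of at most $L\deg_H(x)$ words and the destination of at most $L\deg_H(x)$ words, each word being marked with the identifier of its destination. Then all the words can be delivered in $L\cdot n^{o(1)}$ rounds.
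\end{fact}

\paragraph{Hash functions.}
We use the Chernoff bound in the following form: a sum of independent random variables with values in $[0,b]$ and total expectation at most $M$ is $O(M+b\log n)$ with high probability. It gives the following standard estimate.

\begin{lemma}\label{lem:hash}
Let $F$ be a graph with at most $n$ nodes, at most $m$ edges and maximum degree at most $\Delta$. Let $h$ and $h'$ be independent uniformly random maps from its nodes to a set of size $g=O(n)$. With high probability, for all $i$ and $j$ there are
\[
O\big((m/g^2+\Delta/g+1)\log^2 n\big)
\]
ordered pairs $(x,y)$ of adjacent nodes with $h(x)=i$ and $h'(y)=j$.
\end{lemma}
\begin{proof}
Fix $i$ and $j$, and let $w(y)=|\Nb_F(y)\cap h^{-1}(i)|$. With high probability over $h$, we have $w(y)=O(\Delta/g+\log n)$ for all $y$, and
\[
\sum_y w(y)=\sum_{x:\,h(x)=i}\deg_F(x)=O(m/g+\Delta\log n).
\]
Fix such an $h$. The number of pairs is $\sum_{y:\,h'(y)=j}w(y)$. With high probability over $h'$, this is $O\big(g^{-1}\sum_y w(y)+\max_y w(y)\log n\big)$. A union bound over $i$ and $j$ completes the proof.
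\end{proof}

%==============================================
\section{Upper Bounds}
%==============================================
Our results are as follows.

\begin{theorem}\label{th:find}
For every constant $\eps>0$, triangle finding has a randomized CONGEST algorithm that takes $O(n^{1/4+\eps})$ rounds and succeeds with probability at least $1-1/n$.
\end{theorem}

\begin{theorem}\label{th:count}
For every constant $\eps>0$, local triangle counting has a randomized CONGEST algorithm that takes $O(n^{1/4+\eps})$ rounds and succeeds with probability at least $1-1/n$.
\end{theorem}

Both theorems reduce to counting inside expanders. An \emph{expander instance} is a pair $(H,F)$, where $H$ is a subgraph of $G$ with conductance at least $\phi/4$ and $F$ is a spanning subgraph of $H$. Each node of $H$ knows which of its edges lie in $H$ and which lie in $F$. The task concerns the triangles of $F$, and only the edges of $H$ are used for communication. We write $\nu$ and $m$ for the numbers of nodes and edges of $H$, so that $\nu\le n$ and $m\ge\nu/2$.

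Let $\rho(x)$ be $\deg_H(x)$ rounded down to a power of two. As in~\cite{CPZ19}, we begin by renaming the nodes. Build a breadth-first search tree of $H$ and use it to count and number the nodes with each of the $O(\log n)$ values of $\rho$. This takes $n^{o(1)}$ rounds. Afterwards the nodes of $H$ are named $0,\dots,\nu-1$ in nondecreasing order of $\rho$, and every node knows $\nu$, $m$, the whole function $\rho$ and the names of its neighbors. Call a node $x$ \emph{high} if $\rho(x)\ge m/\sqrt\nu$, and \emph{low} otherwise.

The first proposition deals with the triangles that contain a high node. Its proof is combinatorial.

\begin{proposition}\label{prop:high}
There is an $n^{1/4+o(1)}$-round algorithm for expander instances after which, with high probability, the endpoints of each edge $e$ of $F$ know the number of triangles of $F$ that contain $e$ and have a high node.
\end{proposition}

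The second proposition deals with the remaining triangles.

\begin{proposition}\label{prop:low}
For every constant $\eps>0$ there is an $O(n^{1/4+\eps})$-round algorithm for expander instances after which, with high probability, the endpoints of each edge $e$ of $F$ know the number of triangles of $F$ that contain $e$ and have three low nodes.
\end{proposition}

It rests on the third proposition, which is the core of the paper. This one concerns processors that can all send words to one another. In a \emph{phase}, each processor computes locally and then sends a batch of words. The \emph{load} of the phase is the largest number of words sent or received by one processor. Throughout, $\kappa=\lceil\log_2 n\rceil$.

\begin{proposition}\label{prop:sum}
Fix an integer $\delta\ge1$ and a real $\eps\in(0,1)$. For all integers $p$ and $n$ with $1\le p\le n$ there is a set $W$ with $p\le|W|^2=O(p)$ for which the following holds. Let $f\colon\Z^{3\ell}\to\Z^\ell$ be a map whose coordinates are integer polynomials of total degree at most $\delta$. For each $(i,j)\in W^2$, let there be a processor that knows $f$ and holds vectors $A[i,j],B[i,j],C[i,j]\in\{0,1\}^\ell$. Then there is a deterministic protocol with six phases, each of load $O(\ell\,p^{1/4}n^{\eps})$, after which every processor $(i,j)$ knows
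\[
S[i,j]=\sum_{k\in W}f\big(A[i,j],B[j,k],C[k,i]\big)\pmod{2^\kappa}.
\]
The hidden constants depend only on $\delta$ and $\eps$.
\end{proposition}

The three propositions are proved in Subsections~\ref{sub:high}, \ref{sub:low} and~\ref{sub:sum}. We first derive the theorems from them.

\begin{proof}[Proof of Theorem~\ref{th:count}]
The algorithm maintains a subgraph $G'$, initially $G$. Each iteration deletes at least half of the edges of $G'$ and tells the endpoints of every edge how many triangles through that edge were destroyed. After $O(\log n)$ iterations no edge is left, and the nodes add up these numbers.

An iteration starts by applying Fact~\ref{fact:dec} to $G'$ (to each component separately). For $i\ge1$ let $G_i=(V_i,E_i)$ be the graph formed by $E_i$. Let $V_i^\circ$ consist of the nodes of $V_i$ that have at least as many edges in $E_i$ as in $E_0$, and let $E_i^-$ consist of the edges of $E_i$ with both endpoints in $V_i^\circ$. The iteration deletes all the sets $E_i^-$. An edge of $E_i\setminus E_i^-$ has an endpoint with fewer edges in $E_i$ than in $E_0$, so there are at most $2|E_0|$ such edges over all $i$. Hence at most $3|E_0|$ edges survive, which is at most half of the edges of $G'$.

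Let $H_i$ be the graph formed by $E_i$ and all the edges of $G'$ that meet $V_i^\circ$. We claim that $H_i$ has conductance at least $\phi/4$. Take a nonempty proper subset $S$ of $V(H_i)$. After replacing $S$ by its complement if necessary, $\sigma=\vol_{G_i}(S\cap V_i)$ is at most $\vol_{G_i}(V_i\setminus S)$. Then $|\partial_{H_i}S|\ge\phi\sigma$. At most $\sigma/2$ edges of $E_i$ lie inside $S$. Every other edge of $H_i$ inside $S$ belongs to $E_0$ and meets $S\cap V_i^\circ$, so there are at most $\sigma$ of those. Therefore
\[
\vol_{H_i}(S)\le 3\sigma+|\partial_{H_i}S|\le(4/\phi)\,|\partial_{H_i}S|,
\]
which proves the claim.

If a triangle of $G'$ has an edge in $E_i^-$, then all its edges meet $V_i^\circ$, so it is a triangle of $H_i$. The index $i$ is unique, because any two edges of a triangle share a node. The destroyed triangles are thus the disjoint union, over $i$, of the triangles of $H_i$ that are not triangles of $H_i-E_i^-$. We count them for each edge by applying Propositions~\ref{prop:high} and~\ref{prop:low} (the latter with $\eps/2$) to the instances $(H_i,H_i)$ and $(H_i,H_i-E_i^-)$, and subtracting.

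To set up these instances, each $G_i$ floods its smallest identifier, and the nodes of $V_i^\circ$ pass this identifier to all their neighbors in $G'$. Every edge of $H_i$ meets $V_i$, so an edge of $G$ lies in at most two of the graphs $H_i$. All instances can therefore run at the same time with a constant slowdown. The total number of rounds is $O(n^{1/4+\eps/2}\log n)=O(n^{1/4+\eps})$. A union bound over the $O(n\log n)$ instances gives the success probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:find}]
Run the same algorithm, and add the following step after each instance $(H_i,H_i)$. Using their spanning tree, the nodes of $H_i$ select one node $x$ that has an edge with a positive count, if there is any. Node $x$ sends its identifier to its neighbors in $H_i$, and they forward it to their own neighbors in $H_i$. A neighbor $y$ of $x$ that receives it from another neighbor $z$ of $x$ outputs $\{x,y,z\}$. This step takes $n^{o(1)}$ rounds and can only output triangles. If the counts are correct, it outputs a triangle whenever $H_i$ has one. Finally, each triangle of $G$ lies in some $H_i$ in the iteration that destroys it.
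\end{proof}

%==============================================
\subsection{Counting triangles with a high node: Proof of Proposition~\ref{prop:high}}\label{sub:high}
%==============================================
The idea is that high nodes are either so few that they can be treated one at a time, or have enough bandwidth to do all the work themselves.

The \emph{top} of a triangle is its node with the largest name. A triangle has a high node exactly when its top is high. Fix a power of two $\Delta\ge m/\sqrt\nu$ and let $X=\{x:\rho(x)=\Delta\}$. Since $m\ge\nu/2$,
\begin{equation}\label{eq:X}
|X|\le 2m/\Delta\le2\sqrt\nu\le4\Delta .
\end{equation}
We show how the smaller endpoint of each edge of $F$ learns the number of triangles through that edge whose top is in $X$. It then adds these numbers over the $O(\log n)$ values of $\Delta$ and tells the other endpoint.

Suppose first that $|X|\le\nu^{1/4}$. Every node $y$ sends $\Nb_F(y)\cap X$ to all its neighbors, in $|X|$ rounds. Each triangle with top in $X$ is now known to its two other nodes. This suffices, since the smaller endpoint of an edge is never the top.

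Suppose now that $|X|>\nu^{1/4}$, and let $g=\lfloor\sqrt{|X|}\rfloor$. Arrange the first $g^2$ nodes of $X$ in a $g\times g$ array and call them \emph{workers}. Let $Y=\{y:\rho(y)\le\Delta\}$. Each $y\in Y$ picks independent uniform values $h(y),h'(y)\in\{1,\dots,g\}$ and tells them to its neighbors. It then sends
\begin{itemize}
\item[(a)] each edge $\{y,z\}$ of $F$ with $z\in Y$ and $z>y$ to the worker $(h(y),h'(z))$;
\item[(b)] each edge $\{y,x\}$ of $F$ with $x\in X$ to all the workers in row $h(y)$;
\item[(c)] each edge $\{y,x\}$ of $F$ with $x\in X$ to all the workers in column $h'(y)$.
\end{itemize}
Consider a triangle with nodes $y<z<x$ and $x\in X$. The worker $(h(y),h'(z))$ is the only one that receives $\{y,z\}$ in a message of type~(a). It also receives $\{y,x\}$ from $y$ with type~(b), and $\{z,x\}$ from $z$ with type~(c). It credits the triangle to these three messages. Finally each worker answers every message with the number of triangles credited to it, and the senders add up the answers for each edge.

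A node $y$ sends at most $(2g+1)\deg_H(y)=O(\nu^{1/4}\deg_H(y))$ messages. All nodes of $Y$ have degree less than $2\Delta$, so by Lemma~\ref{lem:hash} a worker receives $O((m/g^2+\Delta)\log^2n)$ messages of type~(a) with high probability. Here
\[
m/g^2\le 4m/|X|\le 4\Delta\sqrt\nu/\nu^{1/4}=4\Delta\nu^{1/4}.
\]
The number of messages of type~(b) that a worker receives is a sum of independent variables, each at most $|X|$, with total expectation at most $2\Delta|X|/g$. By~\eqref{eq:X} and the Chernoff bound it is $O(\Delta\nu^{1/4}+\Delta\log n)$ with high probability. The same holds for type~(c). Workers have degree at least $\Delta$, so Fact~\ref{fact:route} with $L=O(\nu^{1/4}\log^2n)$ delivers the messages and the answers in $n^{1/4+o(1)}$ rounds. This proves Proposition~\ref{prop:high}.

%==============================================
\subsection{Counting triangles with three low nodes: Proof of Proposition~\ref{prop:low}}\label{sub:low}
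%==============================================
We hash the low nodes into about $\sqrt\nu$ buckets, and use the list of edges between two buckets as a label in Proposition~\ref{prop:sum}. We may assume $\eps<1$. Let $D=\lceil3/\eps\rceil$. Take the set $W$ that Proposition~\ref{prop:sum} provides for degree $\delta=6D$, parameter $\eps/3$ and $p=\nu$. Write $N=|W|$, so that $\nu\le N^2=O(\nu)$.

\paragraph{Simulating the processors.}
Give node $x$ room for $\lfloor2\rho(x)N^2/m\rfloor$ processors. Since $\sum_x\rho(x)\ge m$, the total room is at least $2N^2-\nu\ge N^2$. Assign the processors to the nodes in order of their names. Every node can compute this assignment, and node $x$ hosts $O(\deg_H(x)\,\nu/m)$ processors. By Fact~\ref{fact:route}, a phase of load $\Lambda\le n^{O(1)}$ can be simulated in
\begin{equation}\label{eq:sim}
(1+\Lambda\nu/m)\cdot n^{o(1)}
\end{equation}
rounds, with each word marked by its two processors and its position in the batch.

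\paragraph{The labels.}
Every low node $x$ picks independent uniform values $h_1(x),h_2(x),h_3(x)\in W$ and tells them to its neighbors. An \emph{arc} is an ordered pair $(x,y)$ of low nodes that are adjacent in $F$. Node $x$ sends the arc $(x,y)$ to three processors: it goes into the $A$-list of $(h_1(x),h_2(y))$, the $B$-list of $(h_2(x),h_3(y))$ and the $C$-list of $(h_3(x),h_1(y))$. Low nodes have degree less than $2m/\sqrt\nu$. By Lemma~\ref{lem:hash}, with high probability every list has length at most some fixed $b=O((m/\nu)\log^2n)$, which the nodes can compute. In that case the arcs are delivered in $n^{o(1)}$ rounds.

Let $\theta=\lceil n^{1/D}\rceil$ and write the name of a node $x$ with $D$ digits in base $\theta$. Let $\chi(x)\in(\{0,1\}^\theta)^D$ be the sequence of the indicator vectors of these digits. The polynomial
\[
\eq(\xi,\xi')=\prod_{t=1}^D\langle\xi_t,\xi'_t\rangle
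\]
has degree $2D$. The value $\eq(\chi(x),\chi(y))$ is $1$ if $x=y$ and $0$ otherwise, and $\eq$ vanishes when either argument is zero. Encode a list as $b$ slots. A slot holds $(\chi(x),\chi(y))$ for an arc $(x,y)$ of the list, and holds $(0,0)$ if it is unused. This gives labels $A[i,j]$, $B[i,j]$ and $C[i,j]$ of length $\ell=2bD\theta$.

Write $(A_e^1,A_e^2)$ for slot $e$ of a label $A$. For $1\le e\le b$ define
\[
f_e(A,B,C)=\sum_{e'=1}^b\sum_{e''=1}^b\eq(A_e^2,B_{e'}^1)\,\eq(B_{e'}^2,C_{e''}^1)\,\eq(C_{e''}^2,A_e^1),
\]
and let the other coordinates of $f$ be zero. The degree of $f$ is $6D$.

\paragraph{Analysis.}
Suppose that slot $e$ of $A[i,j]$ holds the arc $(x,y)$. Then $f_e(A[i,j],B[j,k],C[k,i])$ is the number of low nodes $z\in\Nb_F(x)\cap\Nb_F(y)$ with $h_3(z)=k$. Its sum over $k$ is the required count for the edge $\{x,y\}$. This count is less than $n\le2^\kappa$, so processor $(i,j)$ learns it exactly from Proposition~\ref{prop:sum}, and sends it back to $x$. Node $y$ learns it in the same way from the arc $(y,x)$.

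Each of the six phases has load
\[
O(\ell\,\nu^{1/4}n^{\eps/3})=O\big((m/\nu)\,n^{1/4+2\eps/3}\log^2n\big).
\]
By~\eqref{eq:sim} the algorithm takes $n^{1/4+2\eps/3+o(1)}=O(n^{1/4+\eps})$ rounds. This proves Proposition~\ref{prop:low}.

%==============================================
\subsection{Summing a polynomial over all triples: Proof of Proposition~\ref{prop:sum}}\label{sub:sum}
%==============================================
\paragraph{Key definition and outline of our approach.}
The set $W$ will be a vector space over a finite field $\F$ of characteristic two and constant size. Let $N=|W|$ and
\[
\Sigma=\{(u,v,w,z)\in W^4: u+v+w=0\}.
\]
The substitution
\begin{equation}\label{eq:subst}
i=z+w,\qquad j=z+u,\qquad k=z+v
\end{equation}
is a bijection from $\Sigma$ to $W^3$. Its inverse is given by $v=i+j$, $w=j+k$, $u=k+i$ and $z=i+j+k$. We give the position $(y,y+v)$ of a matrix, and the processor that holds it, the \emph{address} $\langle v,y\rangle$. One may think of it as place $y$ on diagonal $v$. The term $f(A[i,j],B[j,k],C[k,i])$ reads $A$, $B$ and $C$ at the addresses
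\[
\langle v,z+w\rangle,\qquad\langle w,z+u\rangle,\qquad\langle u,z+v\rangle .
\]

We extend each diagonal to a polynomial and move these three places along lines, in the directions $P(w)$, $P(u)$ and $P(v)$ given by a map $P\colon W\to W$. The term then becomes a polynomial in the time $\tau$, and its value at time $0$ can be recovered from its values and derivatives at the nonzero times. We will choose $P$ so that at \emph{every} nonzero time the terms split into groups of $s^2$ that read only $3s$ addresses, with $s$ close to $\sqrt N$. The groups differ from one time to another. The map $P$ will be of the following kind.

\begin{definition}
A map $Q\colon W\to W$ is \emph{quadratic} if $\beta(x,y)=Q(x+y)+Q(x)+Q(y)$ is $\F_2$-bilinear.
\end{definition}

The definition refers only to the additive structure of $W$. The next lemma is the key to the construction. Note that an $\F$-linear map could not behave in this way, because its eigenspaces are independent.

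\begin{lemma}\label{lem:eigen}
Let $\F$ be the field with $2^a$ elements and let $\eps\in(0,1)$. There is an even integer $r_0>0$ such that the following holds for $W=\F^r$, whenever $r$ is a positive multiple of $r_0$. There are a quadratic map $P\colon W\to W$ and $\F_2$-subspaces $U_\lambda\subseteq W$, for $\lambda\in\F$, such that
\[
P(x)=\lambda x\qquad\text{for all }\lambda\in\F\text{ and }x\in U_\lambda,
\]
and all the $U_\lambda$ have the same size $s$, where $|W|^{(1-\eps)/2}\le s\le|W|^{1/2}$.
\end{lemma}
\begin{proof}
Let $t\ge a/\eps$ be a multiple of $a$. Let $\mathcal P_t$ be the space of polynomials in $\F_2[Z_1,\dots,Z_a]$ that have degree less than $t$ in each variable. Put $r_0=2t^a/a$, an even integer. The spaces $\mathcal P_t\times\mathcal P_t$ and $\F^{r_0}$ both have dimension $2t^a$ over $\F_2$. Identify them by an arbitrary $\F_2$-linear bijection, so that a pair of polynomials can be multiplied by a scalar from $\F$.

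Index the $2^a$ squarefree monomials in $Z_1,\dots,Z_a$ by the elements of $\F$, as $M_\lambda$ for $\lambda\in\F$, and set
\[
U_\lambda=\{(g,M_\lambda g):g\in\mathcal P_{t-1}\}.
\]
This subspace has dimension $(t-1)^a$, which lies between $(1-\eps)t^a$ and $t^a$.

Squaring is $\F_2$-linear and injective, and all the exponents in a square are even. Hence every monomial of $M_\lambda g^2$ has the same exponents as $M_\lambda$ modulo two. The spaces $\{M_\lambda g^2:g\in\mathcal P_{t-1}\}$ for different $\lambda$ therefore use disjoint sets of monomials, and their sum is direct. It follows that there is an $\F_2$-linear map $\Psi\colon\F_2[Z_1,\dots,Z_a]\to\F^{r_0}$ with
\[
\Psi(M_\lambda g^2)=\lambda\cdot(g,M_\lambda g)\qquad\text{for all }\lambda\in\F\text{ and }g\in\mathcal P_{t-1}.
\]
Define $P(g,h)=\Psi(gh)$. This map is quadratic, with bilinear map $\Psi(gh'+g'h)$, and $P(x)=\lambda x$ on $U_\lambda$. This settles the case $r=r_0$. For a multiple $r$ of $r_0$, apply $P$ to each block of $r_0$ coordinates and take the direct sum of $r/r_0$ copies of $U_\lambda$.
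\end{proof}

Fix $P$ and $s$ as in the lemma. For $\tau\in\F^*=\F\setminus\{0\}$ let $Q_\tau(x)=x+\tau P(x)$. The \emph{first, second and third addresses} of a tuple $(u,v,w,z)\in\Sigma$ \emph{at time $\tau$} are
\[
\langle v,z+Q_\tau(w)\rangle,\qquad\langle w,z+Q_\tau(u)\rangle,\qquad\langle u,z+Q_\tau(v)\rangle .
\]

\begin{lemma}\label{lem:box}
For each $\tau\in\F^*$, the set $\Sigma$ can be partitioned into $N^3/s^2$ sets, called $\tau$-boxes, with the following properties. The tuples of a $\tau$-box have exactly $s$ distinct first addresses at time $\tau$, and each address occurs as a first address in exactly $N/s$ of the $\tau$-boxes. The same holds for second addresses and for third addresses.
\end{lemma}
\begin{proof}
Write $Q=Q_\tau$ and $U=U_{1/\tau}$. The map $Q$ is quadratic; let $\beta$ be its bilinear map. For $x\in U$ we have $Q(x)=x+x=0$. Choose an $\F_2$-subspace $U'$ with $W=U'\oplus U$, and write each $x\in W$ as $x_0+x_1$ with $x_0\in U'$ and $x_1\in U$. Then
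\[
Q(x)=Q(x_0)+\beta(x_0,x_1).
\]
A tuple of $\Sigma$ satisfies $u_0+v_0+w_0=0$ and $u_1+v_1+w_1=0$. Define
\[
z^*=z+\beta(w_0,w_1)+\beta(u_0,v_1),
\]
and put two tuples in the same box when they agree on $(u_0,v_0,z^*)$. There are $(N/s)^2N$ boxes. Each has $s^2$ tuples, one for each choice of $(v_1,w_1)\in U^2$. By bilinearity,
\begin{align*}
z+Q(w)&=z^*+Q(w_0)+\beta(u_0,v_1),\\
z+Q(u)&=z^*+Q(u_0)+\beta(w_0,w_1)+\beta(u_0,v_1+u_1)=z^*+Q(u_0)+\beta(v_0,w_1),\\
z+Q(v)&=z^*+Q(v_0)+\beta(w_0,w_1)+\beta(u_0+v_0,v_1)=z^*+Q(v_0)+\beta(w_0,u_1).
\end{align*}
So within a box the first address is a function of $v_1$ alone, the second of $w_1$ alone, and the third of $u_1$ alone. These functions are injective, since the addresses contain $v$, $w$ and $u$ respectively. Each of them thus takes $s$ values, and each value is taken by $s$ tuples of the box.

In all of $\Sigma$, an address is the first address of exactly $N$ tuples: it fixes $v$, and each choice of $w$ determines $u$ and $z$. It therefore occurs as a first address in $N/s$ boxes. The same count applies to second and third addresses.
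\end{proof}

\paragraph{Parameters.}
Choose an integer $a\ge\delta+2$ with $(2\mathrm{e}a)^{1/a}\le2^{\eps/2}$, and let $\F$ have $q=2^a$ elements. Take $r_0$ from Lemma~\ref{lem:eigen}. These are constants that depend only on $\delta$ and $\eps$. Let $r$ be the least positive multiple of $r_0$ with $q^{2r}\ge p$, and let $W=\F^r$. Then $p\le N^2\le q^{2r_0}p$, and
\begin{equation}\label{eq:Ns}
\sqrt N\le N/s\le N^{(1+\eps)/2}=O(p^{1/4}n^{\eps/4}).
\end{equation}
Put $\mu=(\delta+1)r+1$. Let $\J$ be the set of vectors $\alpha\in\Z_{\ge0}^r$ whose entries have sum less than $\mu+\kappa$. We claim that
\begin{equation}\label{eq:J}
|\J|=\binom{(\delta+2)r+\kappa}{r}=O(n^{\eps/2}).
\end{equation}
Indeed, $r\le r_0+\kappa/(2a)$, so $r\le\kappa/a$ once $n$ exceeds a constant. In that case $(\delta+2)r\le\kappa$. As $(2\mathrm{e}\kappa/x)^x$ increases for $0<x\le2\kappa$, we get
\[
|\J|\le\binom{2\kappa}{r}\le(2\mathrm{e}\kappa/r)^r\le(2\mathrm{e}a)^{\kappa/a}\le2^{\eps\kappa/2}\le(2n)^{\eps/2}.
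\]

\paragraph{The encoding.}
Computing in $\F$ would give only the parity of $S[i,j]$. We work instead in the ring $R=(\Z/2^\kappa\Z)[Z]/(\pi)$, where $\pi$ is a monic polynomial of degree $a$ that is irreducible modulo two. This ring contains $\Z/2^\kappa\Z$, each of its elements fits in a word, and $R/2R=\F$. Since $2R$ is nilpotent, every element of $R$ with a nonzero image in $\F$ is a unit. Fix a lift $\tilde b\in R$ of each $b\in\F$, and lift vectors coordinate by coordinate. Differences of distinct lifts are units, so for $x\in W$ we can define the Lagrange polynomial
\[
L_x(X_1,\dots,X_r)=\prod_{t=1}^r\ \prod_{b\in\F\setminus\{x_t\}}\frac{X_t-\tilde b}{\tilde x_t-\tilde b}.
\]
It has degree $r(q-1)$, and $L_x(\tilde y)$ is $1$ if $y=x$ and $0$ for all other $y\in W$. Let $c_\alpha(x,y)$ be the coefficient of $X^\alpha$ in $L_x(\tilde y+X)$. We extend diagonal $v$ of $A$ to the vector of $\ell$ polynomials
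\[
\hat A_v(X)=\sum_{x\in W}L_x(X)\,A[x,x+v].
\]
The coefficient of $X^\alpha$ in $\hat A_v(\tilde y+X)$ is
\begin{equation}\label{eq:enc}
A_\alpha\langle v,y\rangle=\sum_{x\in W}c_\alpha(x,y)\,A[x,x+v]\ \in R^\ell .
\end{equation}
We call the family $(A_\alpha\langle v,y\rangle)_{\alpha\in\J}$ the \emph{jet} of $A$ at the address $\langle v,y\rangle$. It consists of $\ell|\J|$ words. The same definitions apply to $B$ and $C$.

For $\sigma=(u,v,w,z)\in\Sigma$, define three lines in $R^r$ by
\[
\gamma_1(T)=\widetilde{z+w}+T\,\widetilde{P(w)},\qquad
\gamma_2(T)=\widetilde{z+u}+T\,\widetilde{P(u)},\qquad
\gamma_3(T)=\widetilde{z+v}+T\,\widetilde{P(v)},
\]
and let
\[
f_\sigma(T)=f\big(\hat A_v(\gamma_1(T)),\hat B_w(\gamma_2(T)),\hat C_u(\gamma_3(T))\big)\in R[T]^\ell .
\]
The coordinates of $f_\sigma$ have degree at most $\delta r(q-1)$. With $i,j,k$ as in~\eqref{eq:subst}, we have $f_\sigma(0)=f(A[i,j],B[j,k],C[k,i])$ in $R^\ell$.

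The next lemma expresses the output through quantities that can be computed inside the boxes.

\begin{lemma}\label{lem:dec}
There are vectors $g_\alpha(\sigma,\tau)\in R^\ell$, for $\alpha\in\J$, $\sigma\in\Sigma$ and $\tau\in\F^*$, with the following properties.
\begin{itemize}
\item[(i)] The vector $g_\alpha(\sigma,\tau)$ can be computed from $\alpha$, $\sigma$, $\tau$ and the jets of $A$, $B$ and $C$ at, respectively, the first, second and third addresses of $\sigma$ at time $\tau$.
\item[(ii)] Let $G_\alpha\langle v,y\rangle$ be the sum of $g_\alpha(\sigma,\tau)$ over all pairs $(\sigma,\tau)$ such that the first address of $\sigma$ at time $\tau$ is $\langle v,y\rangle$. Then for all $x,v\in W$,
\begin{equation}\label{eq:dec}
S[x,x+v]=\sum_{\alpha\in\J}\sum_{y\in W}c_\alpha(x,y)\,G_\alpha\langle v,y\rangle\qquad\text{in }R^\ell.
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
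The polynomials $(T-\tilde\tau)^\mu$, for $\tau\in\F^*$, generate pairwise comaximal ideals of $R[T]$, and their product is monic of degree $\mu(q-1)$. By the Chinese remainder theorem, a polynomial of smaller degree is an $R$-linear function of its residues modulo these polynomials. In particular there are $R$-linear maps $\psi_\tau\colon R[Y]/(Y^\mu)\to R$ such that
\begin{equation}\label{eq:hermite}
h(0)=\sum_{\tau\in\F^*}\psi_\tau\big(h(\tilde\tau+Y)\big)\qquad\text{whenever }h\in R[T]\text{ and }\deg h<\mu(q-1).
\end{equation}
We apply these maps to vectors coordinate by coordinate.

Fix $\sigma=(u,v,w,z)$ and $\tau$. Let $\langle v,y\rangle$ be the first address of $\sigma$ at time $\tau$, and put
\[
\eta=\gamma_1(\tilde\tau+Y)-\tilde y\in R[Y]^r .
\]
The vector $\eta$ depends only on $\sigma$ and $\tau$. Since $\gamma_1(\tilde\tau)$ reduces modulo two to $z+w+\tau P(w)=y$, each coordinate of $\eta$ lies in the ideal $(2,Y)$. As $2^\kappa=0$ in $R$, a product of $\mu+\kappa$ elements of this ideal is divisible by $Y^\mu$. Hence $\eta^\alpha\equiv0\pmod{Y^\mu}$ for all $\alpha\notin\J$, and modulo $Y^\mu$ we have
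\begin{equation}\label{eq:taylor}
L_x(\gamma_1(\tilde\tau+Y))\equiv\sum_{\alpha\in\J}c_\alpha(x,y)\,\eta^\alpha,
\qquad
\hat A_v(\gamma_1(\tilde\tau+Y))\equiv\sum_{\alpha\in\J}A_\alpha\langle v,y\rangle\,\eta^\alpha .
\end{equation}
The same reasoning applies to $\hat B_w$ along $\gamma_2$ and to $\hat C_u$ along $\gamma_3$. Because $f$ is a polynomial map, the three jets determine $f_\sigma(\tilde\tau+Y)$ modulo $Y^\mu$. So (i) holds for
\[
g_\alpha(\sigma,\tau)=\psi_\tau\big(\eta^\alpha f_\sigma(\tilde\tau+Y)\big).
\]

To prove (ii), fix $x$ and $v$, and let $\Sigma_v$ be the set of tuples whose second component is $v$. For $\sigma\in\Sigma_v$ put $h_\sigma(T)=L_x(\gamma_1(T))\,f_\sigma(T)$. Its degree is at most $(\delta+1)r(q-1)<\mu(q-1)$. Its value at $0$ is $f_\sigma(0)$ if $z+w=x$, and is zero otherwise. Under~\eqref{eq:subst}, the tuples of $\Sigma_v$ with $z+w=x$ correspond exactly to the triples $(x,x+v,k)$ with $k\in W$. Using~\eqref{eq:hermite} and then the first congruence in~\eqref{eq:taylor}, we obtain
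\[
S[x,x+v]=\sum_{\sigma\in\Sigma_v}h_\sigma(0)
=\sum_{\sigma\in\Sigma_v}\sum_{\tau\in\F^*}\sum_{\alpha\in\J}c_\alpha\big(x,z+Q_\tau(w)\big)\,g_\alpha(\sigma,\tau).
\]
Grouping the pairs $(\sigma,\tau)$ by their first address gives~\eqref{eq:dec}.
\end{proof}

\paragraph{Full description of the protocol.}
All the choices made so far (the map $P$, the boxes, the ring and the lifts) are independent of $A$, $B$ and $C$, so the processors can make them in the same canonical way without communicating. The number $N/s^2$ is an integer, because $N$ and $s$ are powers of two and $s^2\le N$. For each $\tau\in\F^*$, assign $N/s^2$ of the $\tau$-boxes to each of the $N^2$ processors, so that each box has one owner. The protocol is given in Figure~\ref{fig}.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{15cm}
\begin{itemize}
\item[1.] The processors evaluate~\eqref{eq:enc} and its analogues for $B$ and $C$, so that each processor holds the jets of $A$, $B$ and $C$ at its own address.
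\item[2.] For each $\tau\in\F^*$, the owner of each $\tau$-box is sent the jets of $A$ at the first addresses of the box, the jets of $B$ at its second addresses and the jets of $C$ at its third addresses.
\item[3.] For each $\tau\in\F^*$, each $\tau$-box, each first address $\langle v,y\rangle$ of the box and each $\alpha\in\J$, the owner adds up $g_\alpha(\sigma,\tau)$ over the tuples $\sigma$ of the box with that first address. It sends the sum to the processor with address $\langle v,y\rangle$, which adds what it receives to obtain $G_\alpha\langle v,y\rangle$.
\item[4.] The processors evaluate~\eqref{eq:dec}, so that the processor with address $\langle v,x\rangle$ holds $S[x,x+v]$.
\end{itemize}
\end{minipage}}
\caption{The protocol of Proposition~\ref{prop:sum}.}
\label{fig}
\end{figure}

By Lemma~\ref{lem:dec}(i) the owners have what they need for Step~3, and by Lemma~\ref{lem:dec}(ii) the output is correct. It remains to count the phases and bound their loads.

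Steps~2 and~3 take one phase each. By Lemma~\ref{lem:box}, for each $\tau$ a processor receives $3s\cdot N/s^2=3N/s$ jets in Step~2, and sends each of its own three jets $N/s$ times. Step~3 sends $\ell|\J|$ words back for each jet of $A$ that was sent in Step~2. Both loads are therefore at most $3q\,\ell|\J|\,N/s$.

In Steps~1 and~4, for each $v$ and $\alpha$, the $N$ processors on diagonal $v$ hold one element of $R^\ell$ each (for each matrix), and must multiply this vector by the matrix $(c_\alpha(x,y))_{x,y\in W}$ or by its transpose. In Step~4 each processor then adds its results over $\alpha$. Since $L_x$ is a product of univariate polynomials, $c_\alpha(x,y)$ is a product of $r$ factors, of which the $t$-th depends only on $\alpha_t$, $x_t$ and $y_t$. As $r$ is even, the matrix is the Kronecker product of two $\sqrt N\times\sqrt N$ matrices. Arrange the $N$ processors in a square according to the two halves of their place in $\F^r$. In a first phase each processor sends its entry to all the processors in its column, and the first factor is applied. In a second phase each processor sends its new entry to all the processors in its row, and the second factor is applied. All values of $v$ and $\alpha$ are handled at once. So Steps~1 and~4 take two phases each, of load at most $3\ell|\J|\sqrt N$.

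There are six phases in total. By~\eqref{eq:Ns} and~\eqref{eq:J}, each has load
\[
O(\ell\,|\J|\,N/s)=O(\ell\,p^{1/4}n^{\eps}).
\]
This proves Proposition~\ref{prop:sum}, and completes the proofs of Theorems~\ref{th:find} and~\ref{th:count}.

\end{document}
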